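\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\Ghat}{\widehat{\mathbf{G}}}
\newcommand{\Hhat}{\widehat{\mathbf{H}}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\mustar}{\mu^\star}
\newcommand{\pstar}{p^\star}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
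\newcommand{\sN}{\mathsf{N}}
\newcommand{\bema}{\textsf{BEMA}}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\adj}{adj}

\title{Bias Correction Without the Hessian:\\ Unbiased Stabilizers and Their Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging the iterates of stochastic gradient descent (SGD) reduces variance but leaves a bias toward the initialization. In the Ornstein--Uhlenbeck model of SGD, Block and Zhang remove this bias exactly, using the Hessian $\bA$. We ask whether this can be done at a fixed horizon $T$ when $\bA$ is unknown. It can, for every $T>0$ and in every dimension, but only with heavy tails. An estimator of the minimizer that stays unbiased under arbitrarily small changes of the instance has an infinite moment of order $1+(\lmin(\bA)T/\pi)^2$. For diagonal Hessians, one explicit unbiased estimator has all lower moments at all instances, so finite variance is possible exactly when $\lmin(\bA)T>\pi$. For general Hessians the threshold lies between $\pi$ and $8\pi$ in every dimension. The constant $\pi$ persists for discrete SGD with a small learning rate. Discrete time also has a further obstruction: no algorithm limited to fewer than $d/2$ noisy gradients in dimension $d$ is unbiased.
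\end{abstract}

\section{Introduction}\label{sec:intro}

Iterate averaging \citep{ruppert,polyak} is a standard remedy for the noise in stochastic optimization. Its drawback is that the average remembers the early iterates, and so trails behind the optimizer. \citet{bema} treat the choice of an averaging scheme, which they call a \emph{stabilizer}, as the problem of estimating the minimizer $\mustar$ from one trajectory. For a noisy quadratic with Hessian $\bA$, in continuous time, they show that
\begin{equation}\label{eq:bema}
\frac1T\int_0^T\theta_t\,dt+\frac{\bA^{-1}}{T}(\theta_T-\theta_0)
\end{equation}
is unbiased and attains the Cram\'er--Rao bound at every horizon $T$.

The correction in \eqref{eq:bema} requires the Hessian, as does the other unbiased stabilizer in that work. Their practical method, \bema, substitutes a tuned scalar. A fixed guess $\widetilde\bA$ leaves the bias $T^{-1}(\widetilde\bA^{-1}-\bA^{-1})(\eye-e^{-\bA T})(\mustar-\theta_0)$. Discarding a burn-in period makes the bias small, but not zero. Since the trajectory itself carries information about $\bA$, we ask:
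\begin{quotation}
\emph{Can a stabilizer that does not know the Hessian be exactly unbiased at a fixed horizon, and what must it give up?}
\end{quotation}

We show that it can, and that it must give up moments. The relevant quantity is
\begin{equation}\label{eq:pstar}
\pstar=1+\Big(\frac{\lmin(\bA)\,T}{\pi}\Big)^2 .
\end{equation}
\textbf{Every Hessian-free unbiased stabilizer has an infinite moment of order $\pstar$, and for diagonal Hessians a single stabilizer has every moment of lower order.} The lower bound holds however precisely the Hessian is known, short of exactly. To our knowledge both halves are new even in one dimension, where they concern the long-run mean of an Ornstein--Uhlenbeck process with unknown rate. For arbitrary Hessians we construct an unbiased stabilizer whose number of finite moments grows with $\lmin(\bA)T$, independently of the dimension.

Section~\ref{sec:prelims} sets up the model and Section~\ref{sec:theory} states these results. Section~\ref{sec:discrete} treats discrete SGD, and Section~\ref{sec:related} describes earlier work. Appendix~\ref{app} contains the proofs.

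\section{Mathematical Preliminaries}\label{sec:prelims}

We use the model of \citet{bema} with isotropic noise. The continuous-time approximation of SGD on the loss $\frac12(\theta-\mustar)^\top\bA(\theta-\mustar)$ is the Ornstein--Uhlenbeck (OU) process \citep{mandt}
\begin{equation}\label{eq:sde}
d\theta_t=\bA(\mustar-\theta_t)\,dt+\sigma\,dW_t,\qquad 0\le t\le T.
\end{equation}
Here $W$ is a Brownian motion in $\rr^d$, the starting point $\theta_0$ is deterministic, and $\sigma>0$ absorbs the learning rate. We treat $\sigma$ as known, since the quadratic variation of the path reveals it. An \emph{instance} is a pair $(\bA,\mustar)$ with $\bA$ symmetric positive definite.

A \emph{stabilizer} is any measurable function $\muhat$ of $(\theta_t)_{0\le t\le T}$. By Jensen's inequality, extra randomness would not improve its moments. It is \emph{unbiased at} an instance if $\ee\norm{\muhat}<\infty$ and $\ee[\muhat]=\mustar$ there. It is \emph{locally unbiased at} $(\bA,\mustar)$ if, for some unit eigenvector $v$ with eigenvalue $\lmin(\bA)$, it is unbiased at $(\bA+svv^\top,\mustar+tv)$ for all sufficiently small $|s|$ and $|t|$. This is a weak requirement. A locally unbiased stabilizer may know all the eigenvectors, all the other eigenvalues, and any finite number of digits of the smallest one.

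\paragraph{Notation.} We write $\norm{\cdot}$ for Euclidean and operator norms, $\lmin$ for the least eigenvalue, and $\adj$ for the adjugate. For functions of time, $\inprod{\cdot}{\cdot}$ is the $L^2$ inner product. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_+=\max(z,0)$. The letter $C$ denotes a positive constant that may change between lines and may depend on the instance.

\section{Unbiased Stabilization with an Unknown Hessian}\label{sec:theory}

When $\bA$ is known, the least mean squared error of an unbiased stabilizer is $\sigma^2\trace(\bA^{-2})/T$, and it is attained by the Gaussian estimator \eqref{eq:bema}. Our first result shows what changes under the slightest uncertainty about $\bA$.

\begin{theorem}\label{thm:lower}
If $\muhat$ is locally unbiased at $(\bA,\mustar)$, then $\ee\norm{\muhat}^{\pstar}=\infty$ at that instance. In particular, its variance is infinite if $\lmin(\bA)T\le\pi$.
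\end{theorem}

\citet{bema} identify $\lambda_{\max}(\bA)T\lesssim1$ as the regime in which \eqref{eq:bema} improves most on plain averaging. At such short horizons, Theorem~\ref{thm:lower} says that zero bias with finite variance requires exact knowledge of the curvature. The next result shows that unbiased stabilizers nevertheless exist and that the exponent is sharp.

\begin{theorem}\label{thm:upper}
For every $T>0$ there is a stabilizer, acting on each coordinate separately, with the following property. At every instance with diagonal $\bA$, it is unbiased and satisfies $\ee\norm{\muhat}^p<\infty$ for all $1\le p<\pstar$.
\end{theorem}

The stabilizer is given in \eqref{eq:estimator}. It uses no bounds on $\bA$ or $\mustar$, and its set of finite moments is the largest possible at all diagonal instances at once. Thus, \textbf{for diagonal Hessians, unbiased stabilization with finite variance is possible if and only if $\lmin(\bA)T>\pi$.} The same holds for any known eigenbasis.

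Here is the intuition for \eqref{eq:pstar}. Take $d=1$ and $\sigma=1$, and write the drift as $b-a\theta$. As $a\downarrow0$ the target $b/a$ diverges, while the law of the path converges to that of a Brownian motion with drift. To produce this pole, an unbiased stabilizer must grow like the reciprocal of the Wiener density along some direction in path space. Unbiasedness in $b$ forces this to happen with the endpoint held fixed. The cheapest such direction is $\sin(\pi t/T)$. Its normalized coefficient has precision $(\pi/T)^2$ under the Brownian bridge and $(\pi/T)^2+a^2$ under the OU bridge, and $\pstar$ is the ratio of the two.

When the eigenbasis is unknown, we return to a correction in the style of \eqref{eq:bema}. We reserve the end of the trajectory for an exactly unbiased estimate $\Ghat$ of $\bA^{-2}$, and output
\begin{equation}\label{eq:general}
\muhat=\int w(t)\,\theta_t\,dt+\Ghat\int w'(t)\,d\theta_t ,
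\end{equation}
where $w$ is a trapezoidal weight on the earlier part.

\begin{theorem}\label{thm:general}
Fix $d\ge1$, $\tau,\delta>0$ and $T\ge\tau+3\delta$. There is a stabilizer of the form \eqref{eq:general} that is unbiased at every instance and has a finite $p$-th moment whenever $1\le p\le\lmin(\bA)\tau/(4\pi)$. If $\lmin(\bA)\tau\ge8\pi$, then with $T'=T-\tau-2\delta$,
\[
\ee\norm{\muhat-\mustar}^2\le\frac{\sigma^2\trace(\bA^{-2})}{T'}+\frac{C}{T'^2},
\]
where $C$ depends on $\bA$, $\mustar-\theta_0$, $\sigma$, $\tau$ and $\delta$, but not on $T$.
\end{theorem}

Since $\tau$ and $\delta$ are arbitrary, unbiased stabilizers exist at every horizon. Taking $\tau$ close to $T$ places the finite-variance threshold for $\lmin(\bA)T$ in $[\pi,8\pi]$. Holding $\tau\ge8\pi/\lmin(\bA)$ fixed as $T$ grows recovers the known-Hessian Cram\'er--Rao bound to first order. We do not determine the exact threshold for an unknown eigenbasis.

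\section{Practical Considerations: Discrete Time}\label{sec:discrete}

A continuous path contains infinitely many gradient evaluations, so we check which conclusions hold for $n$ steps of SGD,
\[
\theta_k=\theta_{k-1}-\eta\big(\bA(\theta_{k-1}-\mustar)+\text{noise}\big),\qquad k=1,\dots,n.
\]
The noise is independent, centered, isotropic and Gaussian, with known variance. First let $d=1$, which covers diagonal Hessians coordinate by coordinate. After a shift and a rescaling,
\begin{equation}\label{eq:sgd}
\theta_0=0,\qquad \Delta_k:=\theta_k-\theta_{k-1}=b-h\theta_{k-1}+\zeta_k,\qquad \zeta_k\sim\mathcal N(0,1),
\end{equation}
where $h=\eta\bA$ and $b=h\mustar$. Put $s_n=4\sin^2(\pi/(2n))$.

Here there is a short formula. Let $m=n-6$, $s=s_m$ and $e_k=\sqrt{2/m}\sin(\pi k/m)$. From the first $m$ steps, compute
\[
y=\sum_{k<m}e_k\theta_k,\qquad c=\sum_{k<m}e_k,\qquad z=\frac{sy-e_1\theta_m}{\sqrt s},\qquad
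\Psi=\frac{\Phi(z)-\mathbf 1\{\theta_m<0\}}{\varphi(z)}.
\]
For $j=m$ and $j=m+3$, set $\widehat h_j=\Delta_{j+2}^2-\Delta_{j+1}\Delta_{j+3}-1$ and $\widehat b_j=\Delta_{j+1}+\widehat h_j\theta_j$. Return
\begin{equation}\label{eq:discrete}
\muhat=\frac{\Psi\,\widehat b_{m+3}}{\sqrt s}\,\big(\widehat h_m\,y-\widehat b_m\,c-\sqrt s\,z\big).
\end{equation}
This needs one running weighted sum and the last seven iterates.

\begin{theorem}\label{thm:discrete}
Let $d=1$, $n\ge10$ and $0<h<1$.
\begin{enumerate}
\item[(i)] Every locally unbiased stabilizer has an infinite $p$-th moment for $p>1+\frac{h^2}{(1-h)s_n}$.
\item[(ii)] If $h>s_{n-6}$, then \eqref{eq:discrete} is unbiased and has a finite $p$-th moment for $1\le p<1-h+\frac{h^2}{s_{n-6}}$.
\end{enumerate}
\end{theorem}

Both exponents tend to $\pstar$ as $\eta\to0$ with $n\eta\to T$. For small $h$, exact unbiasedness is therefore available after $6+\pi/\sqrt h$ steps, whereas finite variance takes $(1+o(1))\pi/h$ steps.

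Theorem~\ref{thm:general}, on the other hand, has no dimension-free analogue in discrete time, even if the optimizer is redesigned.

\begin{theorem}\label{thm:dimension}
Consider any randomized algorithm that queries the noisy gradient at $n$ adaptively chosen points and returns an estimate of $\mustar$. If $d>2n$, it is not unbiased on any nonempty open set of instances.
\end{theorem}

Language models are trained for far fewer steps than they have parameters. At that scale, exact bias correction needs structural information about the Hessian, even if the loss is exactly quadratic.

\section{Related Work}\label{sec:related}

\paragraph{Averaging and Debiasing.} Our model and the estimator \eqref{eq:bema} come from \citet{bema}, who also mention the possibility of plugging in an estimate of $\bA$. \citet{pace} use the same model to design the optimizer around a fixed average. Tail averaging \citep{jain} makes the initialization bias exponentially small. Exactly or nearly unbiased estimators of equilibrium means and of minimizers can be obtained by randomizing the amount of simulation \citep{glynn,asi}. Those methods control the simulation and bound its expected cost, whereas we observe one trajectory of fixed length. Query lower bounds for quadratics \citep{braverman} concern accuracy on ill-conditioned instances. Theorem~\ref{thm:dimension} asks for no accuracy and applies arbitrarily close to $\bA=\eye$.

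\paragraph{Unbiased Estimation.} For autoregressions and OU processes there are bias expansions and bootstrap corrections \citep{tang}, median-unbiased estimators of the autoregressive coefficient \citep{dandrews}, and unbiased drift estimators at random stopping times \citep{liptser}. Our question is trivial for a stationary start, where the plain average is unbiased.

The closest result that we know is due to \citet{andrews}. They estimate a ratio of Gaussian means without bias when the sign of the denominator is known, using a Mills ratio estimator from \citet{voinov}. In their just-identified model, no unbiased estimator has any moment above the first. Our function $\Psi$ is a Mills ratio too, and positive definiteness plays the role of their sign restriction. In our problem the denominator also changes the covariance of the data, which gives an exponent that grows with $T$. The model is also a curved exponential family with many unbiased estimators, so the lower bound cannot rest on uniqueness as theirs does.

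Testing an unbiased estimator against combinations of likelihood ratios goes back to \citet{barankin}, and \citet{liu} prove that singular parameter points can rule out finite variance. Our constructions use Gaussian integration by parts in the manner of \citet{stein} and \citet{haff}, and a product martingale as in \citet{kakutani}.

\section{Discussion}\label{sec:discussion}

In the OU model the bias of iterate averaging can be removed without the Hessian, at the cost of every moment of order $\pstar$ and above. Our constructions establish what is possible and are not proposed as replacements for \bema. They rely on additive Gaussian noise, their variance can be very large even when it is finite, and we have not tested them empirically.

Two questions remain. For an unknown eigenbasis, Theorem~\ref{thm:general} gives a number of moments that is linear in $\lmin(\bA)T$, while Theorem~\ref{thm:lower} permits quadratic growth. We do not know which is correct in high dimension. It would also be useful to know the least variance at horizons below $\pi/\lmin(\bA)$ when a small bias is allowed.

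\appendix

\section{Additional Theoretical Results and Proofs}\label{app}

\subsection{Technical Preliminaries}

By translation and scaling we take $\theta_0=0$ and $\sigma=1$. The process $r^{-1/2}\theta_{rt}$ solves \eqref{eq:sde} with Hessian $r\bA$ and horizon $T/r$, so we may also choose the unit of time. Put $b=\bA\mustar$. The law of \eqref{eq:sde} is equivalent to Wiener measure \citep[Chapter~7]{liptser}. By Girsanov's and It\^o's formulas its density is
\begin{equation}\label{eq:likelihood}
L=\exp\Big(b^\top\theta_T-\tfrac12\theta_T^\top\bA\theta_T+\tfrac T2\trace\bA-\tfrac12\int_0^T\norm{\bA\theta_t-b}^2dt\Big).
\end{equation}

For Theorems~\ref{thm:lower} and~\ref{thm:upper} we work with $d=1$ and $T=\pi$. We write $\bA=a$ and $\mustar=\mu$, so that $\pstar=1+a^2$. In terms of $x=\theta_\pi$, $S=\int_0^\pi\theta_t\,dt$ and $V=\int_0^\pi\theta_t^2\,dt$, the density is
\begin{equation}\label{eq:scalar}
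L_{a,b}=\exp\Big(b(x+aS)-\tfrac a2(x^2-\pi)-\tfrac{a^2}2V-\tfrac\pi2b^2\Big).
\end{equation}
We write $\ee_{a,b}$ for expectation under this law and $\ee^W$ for Wiener expectation. The functions $e_k(t)=\sqrt{2/\pi}\sin kt$, $k\ge1$, form an orthonormal basis of $L^2(0,\pi)$. Set $c=\inprod{e_1}{1}=\sqrt{8/\pi}$.

\begin{lemma}\label{lem:flat}
There is a constant $C$ such that, for all measurable $f\ge0$,
\[
\ee^W\big[f(x,S)e^{V/2}\big]=C\iint f(x,S)\,e^{xS/2-\pi x^2/8}\,dx\,dS.
\]
\end{lemma}

\begin{proof}
Let $\phi(t)=(1-\cos t)/2$ and $\beta=\theta-x\phi$, and let $\mathbb B$ be the law of the Brownian bridge on $[0,\pi]$. Given $x$, the path $\beta$ is a Brownian bridge shifted by $x(t/\pi-\phi)$. By the Cameron--Martin formula, the joint law of $(x,\beta)$ is proportional to
\[
\exp\Big(x\inprod{\phi''}{\beta}-\tfrac{x^2}2\inprod{\phi'}{\phi'}\Big)\,dx\,\mathbb B(d\beta).
\]
We have $\phi''+\phi=\frac12$, $\inprod{\phi'}{\phi'}=\frac\pi8$, $\inprod\phi\phi=\frac{3\pi}8$ and $S=\frac\pi2x+\inprod\beta1$. Multiplying by $e^{V/2}$ therefore gives
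\[
e^{xS/2-\pi x^2/8}\,dx\cdot e^{\inprod\beta\beta/2}\,\mathbb B(d\beta).
\]
Under $\mathbb B$ the coefficients $\beta_k=\inprod\beta{e_k}$ are independent $\mathcal N(0,k^{-2})$. Hence the second factor is a multiple of Lebesgue measure in $\beta_1$, times a measure in the other coefficients of total mass $\prod_{k\ge2}(1-k^{-2})^{-1/2}<\infty$. Finally, $S$ is $c\beta_1$ plus a function of the other variables, so we may change variables from $\beta_1$ to $S$.
\end{proof}

\subsection{Lower Bound on the Tails}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The coordinate of the process along $v$ is independent of the orthogonal coordinates, whose law is unchanged by the perturbations defining local unbiasedness. Integrate those coordinates out of $v^\top\muhat$. This gives a locally unbiased estimator $F$ in one dimension, and by Jensen's inequality its moments are no larger. By reflection we may assume $\mu\ge0$. Suppose for a contradiction that $\ee_{a,b}|F|^{1+a^2}<\infty$, and let $q=1+a^{-2}$ be the conjugate exponent.

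\emph{Step 1: an identity near $a$.} Put $w_\alpha=x+\alpha S$ and let $Z\sim\mathcal N(0,\pi)$. For real $\alpha$ near $a$ and all $b'$ in an open interval, unbiasedness and \eqref{eq:scalar} give
\[
\ee^W\big[FL_{\alpha,0}\,e^{b'w_\alpha}\big]=\frac{b'}{\alpha}e^{\pi b'^2/2}=\frac{\ee[Ze^{b'Z}]}{\pi\alpha},
\]
with absolute convergence. A signed measure is determined by its two-sided Laplace transform on an interval. Thus, whenever $g$ is a polynomial times a Gaussian function,
\begin{equation}\label{eq:test}
\ee^W\big[FL_{\alpha,0}\,g(w_\alpha)\big]=\frac{\ee[Zg(Z)]}{\pi\alpha}.
\end{equation}

\emph{Step 2: continuation toward zero.} Fix $\epsilon\in(0,a)$, and set $\kappa=\min(1,\pi a/4)$ and $\gamma=1/(\kappa\epsilon)$. Define
\[
g_\epsilon(w)=\exp\Big(-\big(\sqrt\gamma\,(w-2\mu)-1\big)^2\Big),\qquad
R_{\epsilon,\alpha}=g_\epsilon(w_\alpha)\,\frac{L_{\alpha,0}}{L_{a,b}}.
\]
For each path, $R_{\epsilon,\alpha}$ is entire in $\alpha$. For $g=g_\epsilon$, the left side of \eqref{eq:test} is $\ee_{a,b}[FR_{\epsilon,\alpha}]$. If $|\alpha|\le2a$ and $|\arg\alpha|\le\pi/4$, then $|L_{\alpha,0}|\le e^{\pi a}$. Also
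\[
L_{a,b}^{1-q}=C\exp\Big(\frac V2-\mu S+\frac{x^2}{2a}-\frac{\mu x}a\Big).
\]
For such $\alpha$, Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:Rnorm}
\ee_{a,b}|R_{\epsilon,\alpha}|^q\le C\iint|g_\epsilon(x+\alpha S)|^q
\exp\Big(\tfrac12(x-2\mu)\big(S+\tfrac xa\big)-\tfrac\pi8x^2\Big)dx\,dS .
\end{equation}
Here and below, $C$ does not depend on $\epsilon$ or $\alpha$.

Let $\alpha\in[\epsilon,a]$ be real, and substitute $u=x-2\mu$ and $r=u+\alpha S$. Then $|g_\epsilon(x+\alpha S)|^q\le\exp(1-\gamma r^2/2)$. The other exponent in \eqref{eq:Rnorm} is at most
\[
\frac1{2\alpha}\Big(ur-\Big(1-\frac\alpha a+\frac{\pi\alpha}4\Big)u^2\Big)+C|u|.
\]
The quantity $1-\alpha/a+\pi\alpha/4$ is affine in $\alpha$ and at least $\kappa$ at both $0$ and $a$, hence throughout. Using $ur\le\kappa u^2/2+r^2/(2\kappa)$, the logarithm of the whole integrand is at most
\begin{equation}\label{eq:exponent}
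1+C|u|-\frac{\kappa u^2}{4\alpha}-\frac{r^2}{4\kappa\epsilon}.
\end{equation}

For complex $\alpha$, that logarithm is a real quadratic polynomial in $(x,S)$ with coefficients continuous in $\alpha$. By \eqref{eq:exponent} its quadratic part is negative definite on $[\epsilon,a]$. So $R_{\epsilon,\alpha}$ is bounded in $L^q$ on a connected complex neighborhood of this segment. By H\"older's inequality, Cauchy's formula and Fubini's theorem, $\ee_{a,b}[FR_{\epsilon,\alpha}]$ is holomorphic there. The identity theorem extends \eqref{eq:test} to $\alpha=\epsilon$:
\begin{equation}\label{eq:contradiction}
\ee_{a,b}[FR_{\epsilon,\epsilon}]=\frac{\ee[Zg_\epsilon(Z)]}{\pi\epsilon}.
\end{equation}

\emph{Step 3: the limit $\epsilon\downarrow0$.} At $\alpha=\epsilon$ we have $dx\,dS=du\,dr/\epsilon$, so \eqref{eq:exponent} bounds $\ee_{a,b}|R_{\epsilon,\epsilon}|^q$ uniformly in $\epsilon$. Moreover $R_{\epsilon,\epsilon}\to0$ on the almost sure event $x\ne2\mu$. Since $1<q<\infty$, it follows that $R_{\epsilon,\epsilon}\to0$ weakly in $L^q$. Thus the left side of \eqref{eq:contradiction} tends to zero. On the other hand, completing the square gives
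\[
\ee[Zg_\epsilon(Z)]=\ee[g_\epsilon(Z)]\cdot\frac{2\pi\gamma}{1+2\pi\gamma}\,\big(2\mu+\gamma^{-1/2}\big)\ge\frac1{C\gamma},
\]
because $\ee[g_\epsilon(Z)]\ge\gamma^{-1/2}/C$ and $\mu\ge0$. As $\gamma\epsilon=1/\kappa$, the right side of \eqref{eq:contradiction} stays bounded away from zero. This is a contradiction.
\end{proof}

\subsection{A Stabilizer with Optimal Tails}

It suffices to prove Theorem~\ref{thm:upper} for $d=1$ and $T=\pi$. We will express $\mu$ as a combination of expectations with coefficients polynomial in $a$ and $b$, and then remove these coefficients by integration by parts.

Put $y_k=\inprod\theta{e_k}$, $y=y_1$ and $z=\int e_1'\,d\theta=y-\sqrt{2/\pi}\,x$. Under Wiener measure, $z$ is standard normal. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and define
\[
\psi(z)=\frac12\int_0^\infty t^2e^{zt-t^2/2}\,dt,\qquad
\Psi(x,z)=\chi(x)\psi(z)-(1-\chi(x))\psi(-z).
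\]
Three integrations by parts in $t$ give $(\partial_z-z)^3\psi=1$. The operator $\partial_z-z$ changes sign under $z\mapsto-z$, so
\begin{equation}\label{eq:mills}
(\partial_z-z)^3\Psi=1.
\end{equation}

Let $U=\sum_{k\ge1}2^{-k}y_{2k}^2$. Let $\mathcal P$ be the algebra generated by the constants, $1/U$, and the continuous linear and quadratic forms on $C[0,\pi]$. Let $\cF$ consist of the finite sums $\sum_iP_i\Psi_i$, where $P_i\in\mathcal P$ and each $\Psi_i$ is a partial derivative of $\Psi$, of any order including zero.

\begin{lemma}\label{lem:moments}
If $F\in\cF$, $a>0$ and $1\le p<1+a^2$, then $\ee_{a,b}|F|^p<\infty$.
\end{lemma}

\begin{proof}
For every $j$, the vector $(y_2,y_4,\dots,y_{2j})$ is a nondegenerate Gaussian, and $U$ is at least $2^{-j}$ times its squared norm. Hence $1/U$ has moments of all orders, and so does every element of $\mathcal P$.

Put $M=\min(|z|,|y|+1)$. Each derivative of $\psi$ is bounded by a polynomial in $|z|$ times $e^{z_+^2/2}$. On the support of $\chi$ we have $z\le y+1$, so $z_+\le M$. Similarly $(-z)_+\le M$ on the support of $1-\chi$. By H\"older's inequality, it is enough to show that $\ee_{a,b}\,e^{pM^2/2}<\infty$ for all $p<1+a^2$. By \eqref{eq:likelihood} and Bessel's inequality,
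\[
L_{a,b}\le Ce^{-(ay-cb)^2/2}\le Ce^{-a^2M^2/2+CM}.
\]
Therefore $\ee_{a,b}\,e^{pM^2/2}\le C\,\ee^W\exp\big(\tfrac12(p-a^2)_+z^2+C|z|\big)<\infty$.
\end{proof}

For $f\in C^2[0,\pi]$ with $f(0)=0$, let $\partial_f$ be the derivative in the direction $f$ in path space, and put
\[
\cD_fF=\partial_fF-F\int f'\,d\theta .
\]
Since $\int f'd\theta=f'(\pi)x-\inprod{f''}\theta$ is a continuous linear form, $\cD_f$ preserves $\cF$. On almost every line in the direction $f$, the pair $(y_2,y_4)$ never vanishes, so $F\in\cF$ is smooth along it. Integrating $FL_{a,b}$ by parts along these lines under Wiener measure gives
\begin{equation}\label{eq:ibp}
\ee_{a,b}[\cD_fF]=\ee_{a,b}\Big[F\,\big(a^2\inprod f\theta-ab\inprod f1-(b-ax)f(\pi)\big)\Big].
\end{equation}
All terms are integrable by Lemma~\ref{lem:moments}, so there are no boundary terms.

\begin{lemma}\label{lem:multipliers}
There are linear maps $\sH,\sN,\sM:\cF\to\cF$, not depending on $(a,b)$, such that for all $a>0$, $b\in\rr$ and $F\in\cF$,
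\[
\ee_{a,b}[\sH F]=a^2\,\ee_{a,b}[F],\qquad
\ee_{a,b}[\sN F]=ab\,\ee_{a,b}[F],\qquad
\ee_{a,b}[\sM F]=a^2b^4\,\ee_{a,b}[F].
\]
\end{lemma}

\begin{proof}
Write $\ee=\ee_{a,b}$. Define
\[
\sH F=\sum_{k\ge1}2^{-k}\,\cD_{e_{2k}}\Big(\frac{y_{2k}F}U\Big)
=\mathcal E\Big(\frac FU\Big)+\frac FU\sum_{k\ge1}2^{-k}\Big(1-y_{2k}\int e_{2k}'\,d\theta\Big),
\]
where $\mathcal E=\sum_k2^{-k}y_{2k}\partial_{e_{2k}}$. The operator $\mathcal E$ differentiates along a bounded linear vector field on $C[0,\pi]$, so it preserves $\mathcal P$. It annihilates $x$ and $z$. The last sum is a constant plus a continuous quadratic form. Hence $\sH F\in\cF$. The $L^1$ norm of $\cD_{e_{2k}}(y_{2k}F/U)$ is $O(k^2)$, so we may apply \eqref{eq:ibp} term by term. Since $e_{2k}(\pi)=\inprod{e_{2k}}1=0$, we obtain $\ee[\sH F]=a^2\,\ee[F]$.

With $f_0(t)=t/\pi$, put
\[
\sN F=c^{-1}\big(\sH(yF)-\cD_{e_1}F\big),\qquad
\sG F=\sH\big(\inprod{f_0}\theta F\big)-\tfrac\pi2\,\sN F-\cD_{f_0}F.
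\]
By \eqref{eq:ibp}, $\ee[\sN F]=ab\,\ee[F]$ and $\ee[\sG F]=\ee[(b-ax)F]$. Both $\sH$ and $\sN$ commute with multiplication by $x$, so $\sG(xF)=x\,\sG F-F$. Consequently
\[
\ee[(b-ax)^2F]=\ee\big[\sG\big((b-ax)F\big)\big]=\ee[\sG^2F]+a\,\ee[F].
\]
Thus $\sK F=\sG^2F+2\,\sN(xF)-\sH(x^2F)$ satisfies $\ee[\sK F]=(b^2-a)\,\ee[F]$. Finally,
\[
a^2b^4=a^4+2(ab)^2(b^2-a)-a^2(b^2-a)^2,
\]
so we may take $\sM=\sH^2+2\,\sN^2\sK-\sH\sK^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On functions of $(x,z)$, the operator $\cD_{e_1}$ acts as $\partial_z-z$. Put $J=a(ay-cb)$. For $F\in\cF$ and a polynomial $P$, applying \eqref{eq:ibp} to $P(y)F$ gives
\[
\ee_{a,b}[P(y)\,\cD_{e_1}F]=\ee_{a,b}\big[\big(JP(y)-P'(y)\big)F\big].
\]
Starting from \eqref{eq:mills} and using this three times, we get $1=\ee_{a,b}[(J^3-3a^2J)\Psi]$. Multiplying by $b/a$ and expanding,
\[
\mu=\ee_{a,b}\Big[\Big(a^5b\,y^3-3c\,a^4b^2y^2+3\big(c^2a^3b^3-a^3b\big)y+3c\,a^2b^2-c^3a^2b^4\Big)\Psi\Big].
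\]
By Lemma~\ref{lem:multipliers}, the right side is the expectation of
\begin{equation}\label{eq:estimator}
\muhat=\sH^2\sN(y^3\Psi)-3c\,\sH\sN^2(y^2\Psi)+3\big(c^2\sN^3-\sH\sN\big)(y\Psi)+\big(3c\,\sN^2-c^3\sM\big)\Psi .
\end{equation}
This functional does not depend on $(a,b)$. It belongs to $\cF$, so Lemma~\ref{lem:moments} gives the claimed moments.
\end{proof}

\subsection{General Hessians}

We estimate $\bA^{-2}=\det(\bA)^{-2}\adj(\bA^2)$ one factor at a time, on disjoint windows. Consider one window, with time shifted and rescaled so that it is $[0,2\pi]$. Its starting point may be random. In this subsection, define the $\rr^d$-valued statistics
\[
\xi=\frac{\theta_0-\theta_{2\pi}}{\sqrt\pi},\qquad y_k=\frac1{\sqrt\pi}\int_0^{2\pi}\theta_t\sin(kt)\,dt\quad(k\ge1).
\]
Write $\ee'$ for expectation given the two endpoints.

Under the Brownian bridge, the coefficients in the orthonormal basis $\pi^{-1/2}\sin(jt/2)$, $j\ge1$, are independent, and $ky_k-\xi=\pi^{-1/2}\int\cos(kt)\,d\theta_t$ is standard normal. By \eqref{eq:likelihood}, the OU bridge has relative density proportional to $\exp(-\frac12\int\norm{\bA\theta_t-b}^2dt)$. This factorizes over the basis by Parseval's identity, and $b$ does not enter the modes $j=2k$. Hence, given the endpoints, the $y_k$ are independent with densities
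\begin{equation}\label{eq:modes}
Z_k^{-1}\,\varphi_k(y)\,e^{-\norm{\bA y}^2/2},\qquad
\varphi_k(y)=\Big(\frac k{\sqrt{2\pi}}\Big)^de^{-\norm{ky-\xi}^2/2}.
\end{equation}
If $\lambda_i$ are the eigenvalues of $\bA$ and $\xi_i$ are the coordinates of $\xi$ in an eigenbasis, then
\begin{equation}\label{eq:Z}
Z_k=\prod_i\Big(1+\frac{\lambda_i^2}{k^2}\Big)^{-1/2}\exp\Big(-\frac{\lambda_i^2\xi_i^2}{2(k^2+\lambda_i^2)}\Big).
\end{equation}

To estimate $\det(\bA)^{-2}$, we shift the sequence $\varphi_k$ by two places and fill the vacancies with flat densities.

\begin{lemma}\label{lem:det}
Set $\varphi_{-1}=\varphi_0=(2\pi)^{-d/2}$. The product $D=\prod_{k\ge1}\varphi_{k-2}(y_k)/\varphi_k(y_k)$ converges almost surely, is nonnegative, and satisfies $\ee'[D]=\det(\bA)^{-2}$. If $1<p\le\lmin(\bA)/2$, then
\[
\ee'[D^p]\le C\exp\Big(\frac12\Big(\frac\pi2+\frac43\Big)\sum_i\lambda_i\xi_i^2\Big).
\]
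\end{lemma}

\begin{proof}
Let $D_n$ be the $n$-th partial product. Since $\int\varphi_0(y)e^{-\norm{\bA y}^2/2}dy=1/\det\bA$, the expectation telescopes:
\[
\ee'[D_n]=\frac{\det(\bA)^{-2}}{Z_{n-1}Z_n}\longrightarrow\det(\bA)^{-2}.
\]
Take $p>1$ with $4p(p-1)<\lmin(\bA)^2$; such a $p$ always exists. Then $\ee'[D_n^p]=\prod_{k\le n}I_k/Z_k$, where
\[
I_k=\int\varphi_{k-2}(y)^p\,\varphi_k(y)^{1-p}\,e^{-\norm{\bA y}^2/2}\,dy.
\]
These integrals factor over an eigenbasis, so we compute in one coordinate, with eigenvalue $\lambda$. Put $r=\lambda^2-4p(p-1)>0$. For $k\ge3$,
\[
p\big((k-2)y-\xi\big)^2-(p-1)(ky-\xi)^2+\lambda^2y^2=\big((k-2p)y-\xi\big)^2+ry^2 .
\]
So $I_k$ is largest at $\xi=0$, and
\[
I_k\le\Big(1-\frac2k\Big)^p\frac k{\sqrt{(k-2p)^2+r}}=1+O(k^{-2}).
\]
For $k=1,2$ we have $(p-1)k^2<\lambda^2$, and
\[
I_k=C\exp\Big(\frac{\xi^2}2\cdot\frac{(p-1)\lambda^2}{\lambda^2-(p-1)k^2}\Big).
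\]
Since $\sum_{k\ge1}\lambda^2/(k^2+\lambda^2)\le\pi\lambda/2$, equation \eqref{eq:Z} gives $\prod_kZ_k^{-1}\le C\exp(\frac{\xi^2}2\cdot\frac{\pi\lambda}2)$.

Thus, given the endpoints, $D_n/\ee'[D_n]$ is a nonnegative martingale bounded in $L^p$. It converges almost surely and in $L^p$, which proves the first claim. If $\lambda\ge2p$, then $r>0$, and for $k=1,2$ we have $(p-1)k^2\le p^2\le\lambda^2/4$. The coefficient of $\xi^2/2$ in each of $I_1$ and $I_2$ is then at most $\frac43(p-1)\le\frac23\lambda$. Multiplying the bounds proves the second claim.
\end{proof}

\begin{lemma}\label{lem:square}
There is a matrix-valued statistic $\Hhat$ of the window with $\ee'[\Hhat]=\bA^2$ such that, for each $p\ge1$, $\ee'\|\Hhat\|^p$ is bounded by a polynomial in $\norm\xi$.
\end{lemma}

\begin{proof}
Let $\bN=\sum_{k\ge1}2^{-k}y_ky_k^\top$ and $\mathbf Y=(y_1,\dots,y_m)\in\rr^{d\times m}$, with $m\ge d$. In an eigenbasis of $\bA$, the rows of $\mathbf Y$ are conditionally independent Gaussians whose covariances are nondegenerate and do not depend on $\xi$. If $\rho_i$ is the distance from row $i$ to the span of the others, then
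\[
\norm{\bN^{-1}}\le2^m\trace\big((\mathbf Y\mathbf Y^\top)^{-1}\big)=2^m\sum_i\rho_i^{-2}.
\]
Given the other rows, $\rho_i$ is the norm of a Gaussian vector of dimension $m-d+1$ with uniformly bounded density. Taking $m>d+2p$ shows that $\ee'\norm{\bN^{-1}}^p\le C$ for each $p$, uniformly in $\xi$. Now define
\[
\Hhat_{ij}=\sum_{k\ge1}2^{-k}\Big(\frac\partial{\partial y_{k,i}}-k(ky_k-\xi)_i\Big)\big(\bN^{-1}y_k\big)_j .
\]
The $k$-th term is bounded by $C2^{-k}k^2(1+\norm\xi)(1+\norm{\bN^{-1}})^2(1+\norm{y_k})^2$. By \eqref{eq:modes}, $y_k$ has conditional mean of norm at most $\norm\xi$ and covariance at most $\eye$. This gives the moment bound. Integrating by parts against \eqref{eq:modes} gives $\ee'[\Hhat]=\ee'\big[\sum_k2^{-k}\bA^2y_ky_k^\top\bN^{-1}\big]=\bA^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $T_1=T-\tau-\delta\ge2\delta$. Apply Lemma~\ref{lem:det} on $[T_1,T_1+\tau]$. If $d>1$, apply Lemma~\ref{lem:square} on each of $d-1$ equal pieces of $[T-\delta,T]$. Undoing the time rescalings multiplies these statistics by known constants. Each entry of $\adj(\bA^2)$ is a signed sum of products of $d-1$ entries of $\bA^2$. In each product, replace the $j$-th factor by its estimate from the $j$-th piece. Multiply the resulting matrix by $D$ to obtain $\Ghat$.

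Let $\mathcal G$ be generated by the path up to $T_1$ and its values at the endpoints of these windows. By the Markov property the windows are independent given $\mathcal G$. Hence $\ee[\Ghat\mid\mathcal G]=\bA^{-2}$. Since $D\ge0$, the quantity $\ee[\|\Ghat\|\mid\mathcal G]$ is bounded by a polynomial in the increments across the windows.

Suppose that $1<p\le\lmin(\bA)\tau/(4\pi)$. In the units of the first window, $\lambda_i\ge2p$. Coordinate $i$ of the process has variance at most $1/(2\lambda_i)$ and nonnegative autocovariance. So the $\xi_i$ are independent Gaussians with variances at most $1/(\pi\lambda_i)$, and their means are bounded uniformly in $T$. Because $\frac\pi2+\frac43<\pi$, the exponential in Lemma~\ref{lem:det} has a moment of some order greater than one, uniformly in $T$. Increments over intervals of fixed length have all moments bounded uniformly in $T$. By H\"older's inequality, if $X$ is a $\mathcal G$-measurable difference of two such increments, then
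\begin{equation}\label{eq:GX}
\ee\big[\|\Ghat\|^p\norm X^p\big]\le C,
\end{equation}
with $C$ independent of $T$. By the previous paragraph, \eqref{eq:GX} also holds for $p=1$ at every instance.

Let $w(t)=\min(t/\delta,\,1,\,(T_1-t)/\delta)/T'$ on $[0,T_1]$. Then $\int w=1$ and
\[
\int w'\,d\theta=\frac X{\delta T'},\qquad X=(\theta_\delta-\theta_0)-(\theta_{T_1}-\theta_{T_1-\delta}).
\]
By \eqref{eq:sde} and integration by parts,
\[
\int w\,(\theta_t-\mustar)\,dt=\bA^{-1}\!\int w\,(dW-d\theta),\qquad
-\int w\,d\theta=\int w'\,(\theta_t-\mustar)\,dt=\bA^{-1}\!\int w'\,(dW-d\theta).
\]
The error of \eqref{eq:general} is therefore
\[
\muhat-\mustar=\int\big(\bA^{-1}w+\bA^{-2}w'\big)\,dW+\frac{(\Ghat-\bA^{-2})X}{\delta T'}.
\]
The first term is a $\mathcal G$-measurable centered Gaussian. The second is integrable and has conditional mean zero. This proves unbiasedness, and \eqref{eq:GX} gives the moments. If $\lmin(\bA)\tau\ge8\pi$, the two terms are orthogonal in $L^2$, and the second has mean square at most $C/T'^2$. Since $\int ww'=0$, the first has mean square
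\[
\trace(\bA^{-2})\int w^2+\trace(\bA^{-4})\int w'^2\le\frac{\trace(\bA^{-2})}{T'}+\frac{2\trace(\bA^{-4})}{\delta T'^2}.\qedhere
\]
\end{proof}

\subsection{Proofs for Discrete Time}

For a path of \eqref{eq:sgd} with $N$ steps, put $x=\theta_N$, $S=\sum_{k<N}\theta_k$, $V=\sum_{k<N}\theta_k^2$ and $Q=\sum_{k=1}^N\Delta_k^2$. Since $2\sum_k\theta_{k-1}\Delta_k=x^2-Q$, the Lebesgue density of the path is
\begin{equation}\label{eq:density}
f_{h,b}=(2\pi)^{-N/2}\exp\Big(-\tfrac12I_h+b(x+hS)-\tfrac N2b^2\Big),\qquad I_h=(1-h)Q+hx^2+h^2V.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}(i)]
Take $N=n$ and $s=s_n$. We first show that
\begin{equation}\label{eq:wirtinger}
Q-sV+s\,xS\ge0.
\end{equation}
Write $\theta=x\phi+\beta$ with $\phi_k=(1-\cos(\pi k/n))/2$, so that $\beta_0=\beta_n=0$. Because $2\phi_k-\phi_{k-1}-\phi_{k+1}=s(\phi_k-\frac12)$, the cross terms cancel. The left side of \eqref{eq:wirtinger} becomes
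\[
Q(\beta)-sV(\beta)+x^2\Big(Q(\phi)+s\sum_{k<n}\phi_k(1-\phi_k)\Big).
\]
This is nonnegative, since $s$ is the least Dirichlet eigenvalue of the discrete Laplacian and $0\le\phi_k\le1$.

Let $\alpha\in[0,h]$ and $w_\alpha=x+\alpha S$. For a nonzero path with $w_\alpha=0$, the hypothesis on $p$ and \eqref{eq:wirtinger} give
\[
pI_\alpha-I_h\ge(p-1)(1-h)Q-h^2V-hx^2>\frac{h^2}s(Q-sV)-hx^2\ge h\alpha(h-\alpha)S^2\ge0.
\]
By compactness, there is $\gamma>0$ such that the form $B_\alpha=2\gamma w_\alpha^2+I_\alpha-I_h/p$ is positive definite for all $\alpha\in[0,h]$. Its real part remains so on a complex neighborhood of $[0,h]$.

Let $g(w)=we^{-\gamma w^2}$ and let $q$ be conjugate to $p$. Then
\[
\ee_{h,b}\Big|g(w_\alpha)\frac{f_{\alpha,0}}{f_{h,b}}\Big|^q
=C\int|w_\alpha|^q\exp\Big(-\frac q2\operatorname{Re}B_\alpha-(q-1)b\,w_h\Big)d\theta
\]
is bounded near $[0,h]$. So if $F\in L^p$, the function $\alpha\mapsto\int F\,g(w_\alpha)f_{\alpha,0}\,d\theta$ is holomorphic there. If $F$ is also locally unbiased, the argument for \eqref{eq:test} shows that for real $\alpha$ near $h$ this function equals $\ee[Zg(Z)]/(n\alpha)$, where $Z\sim\mathcal N(0,n)$. That expression has a pole at zero, a contradiction.
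\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}(ii)]
Take $N=m$ and use the notation of Section~\ref{sec:discrete}. We have $\sum_ke_k^2=1$ and $\sum_{k=1}^m(e_k-e_{k-1})^2=s$. Summation by parts gives $\sqrt s\,z=\sum_{k=1}^m(e_k-e_{k-1})\Delta_k$. Hence $Q\ge z^2$ and $V\ge y^2$, so
\[
I_h\ge p_0\min(z^2,sy^2),\qquad p_0=1-h+h^2/s>1.
\]
If $x\ge0$, then $z\le\sqrt s\,y$ and $|\Psi|\le Ce^{z_+^2/2}$. The case $x<0$ is symmetric. In both cases
\[
|\Psi|\le Ce^{\min(z^2,sy^2)/2}\le Ce^{I_h/(2p_0)}.
\]
As $I_h$ is positive definite, \eqref{eq:density} and H\"older's inequality show that $\Psi$ times any polynomial in the iterates lies in $L^p$ for $1\le p<p_0$. This applies to $\muhat$.

Next, $\partial_z\Psi=1+z\Psi$. Differentiating in the direction $e=(e_k)$ leaves $x$ fixed, and
\[
\partial_ez=\sqrt s,\qquad \partial_e\log f_{h,b}=-(1-h)\sqrt s\,z-h^2y+hbc.
\]
The identity $\int\partial_e(\Psi f_{h,b})\,d\theta=0$ therefore reads
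\begin{equation}\label{eq:reciprocal}
\frac1h=\frac1{\sqrt s}\,\ee\big[\Psi\,(hy-bc-\sqrt s\,z)\big].
\end{equation}
Finally, with $u=b-h\theta_j$ and $\rho=1-h$,
\[
\Delta_{j+1}=u+\zeta_{j+1},\quad
\Delta_{j+2}=\rho u-h\zeta_{j+1}+\zeta_{j+2},\quad
\Delta_{j+3}=\rho^2u-\rho h\zeta_{j+1}-h\zeta_{j+2}+\zeta_{j+3}.
\]
Given the first $j$ steps, $\widehat h_j$ has mean $h^2+\rho h=h$, and $\widehat b_j$ has mean $b$. Conditioning \eqref{eq:discrete} at time $m+3$, then at time $m$, and using \eqref{eq:reciprocal} gives $\ee[\muhat]=b/h=\mustar$.
\end{proof}

For the last proof we use Cayley's identity for symmetric matrices \citep{garding,css}. Let $\boldsymbol\partial$ be the symmetric $d\times d$ matrix of operators with entries $\partial/\partial A_{ii}$ on the diagonal and $\frac12\partial/\partial A_{ij}$ off it. Then, for positive definite $\bA$ and real $r$,
\begin{equation}\label{eq:cayley}
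\det(\boldsymbol\partial)(\det\bA)^r=r\big(r+\tfrac12\big)\cdots\big(r+\tfrac{d-1}2\big)(\det\bA)^{r-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Suppose that the algorithm is unbiased on a nonempty open set. Then for some fixed $b\ne0$, we have $\ee_\bA[\muhat]=\bA^{-1}b$ at the instances $(\bA,\bA^{-1}b)$, for all $\bA$ in an open set. The responses are $g_k=\bA q_k-b+\text{noise}$, where the query $q_k$ is a function of the random seed and the earlier responses. With respect to the law of the seed times Lebesgue measure on the responses, the transcript has density
\[
f_\bA=\prod_{k=1}^n\nu(g_k-\bA q_k+b),
\]
where $\nu$ is the Gaussian noise density.

Fix a transcript. Writing each $\nu$ as a Fourier integral expresses $f_\bA$ as a superposition, with rapidly decaying weights, of the functions $e^{i\trace(\bA\mathbf M)}$ with $\mathbf M=\frac12\sum_k(u_kq_k^\top+q_ku_k^\top)$ and $u_k\in\rr^d$. The operator $\det(\boldsymbol\partial)$ multiplies such a function by $i^d\det\mathbf M$. This is zero, because $\mathbf M$ has rank at most $2n<d$. Hence $\det(\boldsymbol\partial)f_\bA=0$.

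The map $\bA\mapsto\ee_\bA\norm{\muhat}$ is finite on our open set and lower semicontinuous by Fatou's lemma. By Baire's theorem it is bounded on a smaller open set. There we may integrate against smooth compactly supported test functions of $\bA$ and apply Fubini's theorem. This gives $\det(\boldsymbol\partial)(\bA^{-1}b)=0$ as a distribution, and therefore pointwise.

On the other hand, differentiating \eqref{eq:cayley} at $r=0$ gives $\det(\boldsymbol\partial)\log\det\bA=c_d/\det\bA$, where $c_d=(d-1)!/2^{d-1}$. Apply $\boldsymbol\partial$ to both sides and use $\boldsymbol\partial\log\det\bA=\bA^{-1}$. We obtain
\[
\det(\boldsymbol\partial)(\bA^{-1}b)=-\frac{c_d}{\det\bA}\,\bA^{-1}b\ne0,
\]
a contradiction.
\end{proof}

\end{document}
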